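# Time reversal, steady-state entropy and covariance spectra of Langevin dynamics with tunable non-normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear Langevin system with unit white noise and a non-normal drift is irreversible. We ask which matrix drives the same stationary process backwards in time. For a stable drift with prescribed eigenvalues and a complex Gaussian triangular Schur part, we prove that at every size $N$ the reversed drift is again of this type, with conjugate eigenvalues and the same non-normality $\eta$. The proof gives the mean Shannon entropy of the steady state exactly, as a sum over single eigenvalues and pairs. For $N\to\infty$, with the eigenvalues bounded and away from the imaginary axis, the symmetry yields a quadratic identity that determines the covariance spectrum for any limiting eigenvalue law. For the Ginibre matrix with rescaled Schur part, introduced by Fyodorov, Gudowska-Nowak, Nowak and Tarnowski, we solve the identity at the edge of stability, approached after $N\to\infty$. For every $\eta>0$ this gives the limit law of the large covariance eigenvalues and the critical tail, including its amplitude.

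---

Linear Langevin equations are the simplest models of a non-equilibrium steady state. Their irreversibility has two sources: complex eigenvalues of the drift and non-orthogonality of its eigenvectors [1–4]. To separate the two, Fyodorov, Gudowska-Nowak, Nowak and Tarnowski [1] introduced *Model 1*, in which the triangular Schur part of a Ginibre matrix is multiplied by $\eta$ while the eigenvalues stay fixed. They found numerically that the critical covariance spectrum has a power-law tail which becomes heavier as $\eta$ grows.

The closest analytic results concern independent entries, which corresponds to $\eta=1$. Hu and Sompolinsky [5] found the spectrum of the covariance at a fixed frequency. For the equal-time covariance, Zavatone-Veth [6] obtained a closed equation in discrete time but an infinite hierarchy in continuous time. Feng [7] found the continuous-time scaling law near instability by counting planar pairings.

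In this work we ask what Model 1 looks like when time runs backwards. Consider, on $\mathbb C^N$,
$$\dot x=Ax+\xi,\qquad AC+CA^\dagger=-\mathbf 1. \tag{1}$$
Here $\xi$ is unit complex white noise, $A$ is stable, and $C$ is the stationary covariance, called $C_0$ in [1]. The reversed stationary process obeys an equation of the same form, with the same covariance and with drift
$$A^{R}=CA^\dagger C^{-1}=-A-C^{-1}. \tag{2}$$
The map $A\mapsto A^R$ changes the sign of the fluctuation-dissipation violation $\Delta=AC-CA^\dagger$ of [1]. It is nonlinear, and it is not evident that it should respect Gaussian statistics.

We first show that it does, and compute the steady-state entropy. We then use the symmetry to determine the spectrum of $C$, and finally specialize to the edge of stability. All proofs are in the Supplemental Material.

Fix $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$ and let $\mathcal P_\Lambda$ be the law of
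$$A=U(\Lambda+\eta T)U^\dagger . \tag{3}$$
The matrix $U$ is Haar unitary. The matrix $T$ is independent of $U$ and strictly upper triangular, with independent centered complex Gaussian entries of variance $1/N$. Model 1 is the case where the $\lambda_i+\mu$ are the eigenvalues of an independent complex Ginibre matrix [8]. We write $a=\eta^2$ and $p_i=-2\,\mathrm{Re}\,\lambda_i$.

**Result 1.** *Let $N\ge1$, $\eta\geq0$, and let all $p_i$ be positive. If $A$ has law $\mathcal P_\Lambda$, then $A^R$ has law $\mathcal P_{\bar\Lambda}$. Moreover,*
$$\det C=\prod_i\frac1{p_i}\prod_{i<j}\Big(1+\frac{|t_{ij}|^2}{|\lambda_i+\bar\lambda_j|^2}\Big), \tag{4}$$
*where each $t_{ij}$ is a centered complex Gaussian variable of variance $\eta^2/N$. The $t_{ij}$ need not be independent.*

In particular Model 1, conditioned on stability, is invariant under time reversal, although almost every sample is irreversible. The same holds for the shifted real Ginibre ensemble.

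The Shannon entropy of the steady state is $\mathcal S=\log\det(\pi eC)$. By (4), its average over $\mathcal P_\Lambda$ is exactly
$$\langle\mathcal S\rangle=\sum_i\log\frac{\pi e}{p_i}+\sum_{i<j}\int_0^\infty e^{-r}\log\Big(1+\frac{\eta^2r}{N|\lambda_i+\bar\lambda_j|^2}\Big)dr. \tag{5}$$
Non-normality thus acts as a pair interaction between each eigenvalue and the mirror images $-\bar\lambda_j$ of the others. For every stable spectrum with $N\ge2$, the mean entropy is strictly increasing and concave in $\eta^2$.

For large $N$ we assume the following.

**(G)** *The $\lambda_i$ lie in a fixed compact subset of the open left half-plane, and their empirical law converges weakly to $\nu$.*

Model 1 with $\mu>1$ satisfies (G) almost surely for large $N$, with $\nu$ uniform on the unit disk centered at $-\mu$ [8]. Under (G), the empirical spectral law of $C$ converges in probability to a compactly supported law $\rho$. Writing $\tau$ for the limit of $N^{-1}\mathrm{Tr}$, we get
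$$\tau(\log C)=-\int\log(-2\,\mathrm{Re}\,\lambda)\,d\nu(\lambda)+\frac{\eta^2}2\iint\frac{d\nu(\lambda)\,d\nu(\lambda')}{|\lambda+\bar\lambda'|^2}. \tag{6}$$
For Model 1 this becomes
$$\tau(\log C)=-\log2\mu+(1+\eta^2)\Big[\log(1+\zeta^2)-\frac{\zeta^2}2\Big],\qquad \zeta=\mu-\sqrt{\mu^2-1}. \tag{7}$$
The number $\zeta$ is the Ginibre entropy production rate per component found in [1]. The entropy per component stays finite as $\mu\downarrow1$, for every $\eta$.

We turn to the full spectrum. Put $R_w=(w-A)^{-1}$, $S_z=(z-A^\dagger)^{-1}$ and $L=sC(1+sC)^{-1}$, and define
$$\begin{aligned}H(w,z)&=1+a\,\tau(R_wS_z),\\ F(w,z)&=1+a\,\tau(R_wLS_z),\\ E(w,w')&=1-a\,\tau(R_wLC^{-1}R_{w'}C).\end{aligned} \tag{8}$$
The first function encodes the Chalker–Mehlig overlaps [2] and is explicit:
$$H(w,z)=\exp\Big(a\int\frac{d\nu(\lambda)}{(w-\lambda)(z-\bar\lambda)}\Big). \tag{9}$$
When arguments are omitted, $H$ and $F$ are evaluated at $(i\omega,-i\omega')$ and $E$ at $(i\omega,i\omega')$, with $\omega,\omega'$ real. We put $u=\omega-\omega'$.

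**Result 2.** *Assume (G) and $\eta>0$. For every $s>0$,*
$$|sH+iuF|^2=s^2|H|^2+u^2|E|^2. \tag{10}$$
*There is an $s_0>0$, given in terms of $H$ by (S7), such that for $0<s\le s_0$ a geometrically convergent iteration of (10) yields both $F$ and $E$, and*
$$\int\frac{sy}{1+sy}\,\rho(dy)=\frac1{\eta^2}\iint\frac{d\omega\, d\omega'}{4\pi^2}\,\log\frac{u^2+s^2|H/E|^2}{u^2+s^2}. \tag{11}$$

By analyticity in $s$, these values determine $\rho$. One equation suffices for two unknowns because the Fourier transforms of $F-1$, $E-1$ and their conjugates occupy the four different quadrants of the plane.

Near the edge of stability $E$ tends to $1$, and (11) becomes explicit. Let $\rho_\mu$ be the limit law in Model 1, and put
$$\epsilon=\mu^2-1,\qquad \gamma=\frac{3}{2(1+\eta^2)}.$$
Let $\tilde\rho_\epsilon$ be $\epsilon^{-3/2}$ times the image of $\rho_\mu$ under $y\mapsto\epsilon^{1+a}y$.

**Result 3.** *In Model 1, fix $\eta>0$ and let $\mu\downarrow1$ after $N\to\infty$. Then $y^2\tilde\rho_\epsilon(dy)$ converges, weakly and in all moments, to $y^2\rho_*(dy)$. Here $\rho_*$ is the measure on $(0,\infty)$ with*
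$$\int y^n\rho_*(dy)=\frac{2^{-b}\,\Gamma(b-\frac32)}{\Gamma(\frac b2)\,\Gamma(\frac{1+n}2)\,\Gamma(1+\frac{an}2)},\qquad b=(1+a)n, \tag{12}$$
*for all real $n>\gamma$. The support of $\rho_*$ ends at $(1+a)^{(1+a)/2}a^{-a/2}$. At the threshold, as $y\to\infty$,*
$$\lim_{\mu\downarrow1}\rho_\mu\big((y,\infty)\big)\sim Ky^{-\gamma},\qquad K=\frac1{3\sqrt2\,\Gamma(\frac34)\,\Gamma(\frac{1+\gamma}2)\,\Gamma(\frac74-\frac\gamma2)}. \tag{13}$$

Two known cases provide checks. As $\eta\to0$, the right side of (13) becomes $\frac2{3\pi}y^{-3/2}$, the integrated tail of the normal-matrix density in [1]. At $\eta=1$, (12) reproduces the moments in Theorem 2.1 of [7], and $K=2^{9/4}/[9\sqrt\pi\,\Gamma(3/4)^2]$ is the constant found there. Ref. [7] also treats non-Gaussian entries and a joint limit in $N$ and $\mu$, which we do not.

Several ingredients come from earlier work. Reflecting eigenvalues by solutions of a Riccati equation is classical in control theory [9]. The large-$N$ limit of (3) is the DT-operator of Dykema and Haagerup, who also showed that the ordering of the diagonal is immaterial [10]. Schur recursions and product formulas for overlaps appear in [2,11], and planar quadratic relations between mixed resolvent traces in [12]. The form of (10) was suggested by the unitarity relation of inverse scattering, as used for the weak-noise Kardar–Parisi–Zhang equation in [13].

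In conclusion, with unit noise the Gaussian Schur ensembles are closed under time reversal. This gives their mean steady-state entropy at finite $N$, an equation for their limiting covariance spectrum, and the critical law of Model 1 for every $\eta>0$.

## Supplemental Material

We absorb $\eta$ into $T$, whose entries then have variance $\sigma^2=a/N$. The constant $c$ may change from line to line and may depend on $\eta$.

### Exchange and reflection of eigenvalues

This subsection holds for any matrix size and any $\sigma$. We call the columns of $U$ the frame, and use two moves.

*Exchange.* Let $\alpha\ne\beta$ be neighboring diagonal entries, coupled by the entry $t$ of $T$. Then
$$W^\dagger\begin{pmatrix}\alpha&t\\0&\beta\end{pmatrix}W=\begin{pmatrix}\beta&\bar t\\0&\alpha\end{pmatrix},\qquad W=\frac{1}{\sqrt{|t|^2+|\beta-\alpha|^2}}\begin{pmatrix}t&\bar\alpha-\bar\beta\\ \beta-\alpha&\bar t\end{pmatrix}. \tag{S1}$$
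Rotate the two frame vectors by the unitary $W$, keeping $A$ fixed. The other entries of $T$ undergo a unitary transformation that depends only on $t$. Hence the new pair $(U,T)$ has the same law as the old one. In particular $\mathcal P_\Lambda$ does not depend on the order of the eigenvalues.

*Reflection.* Replace the last diagonal entry $\lambda$ by $-\bar\lambda$, keeping $U$ and $T$. This adds $p\,ll^\dagger$ to $A$, where $p=-2\,\mathrm{Re}\,\lambda$ and $l$ is the last frame vector. Since $l^\dagger A=\lambda l^\dagger$, the matrix $A^\dagger A$ changes by $p(\lambda+\bar\lambda+p)ll^\dagger=0$.

Now perform stages $j=N,N-1,\dots,1$. At stage $j$ the last diagonal entry is $\lambda_j$. Reflect it, and then exchange it successively with $\lambda_{j-1},\dots,\lambda_1$. Let $l_j$ be the vector used in the reflection, and let $t_{ij}$ be the entry met in the exchange with $\lambda_i$.

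Every move preserves the law of $(U,T)$. So each $t_{ij}$ is Gaussian of variance $\sigma^2$, and the final matrix
$$A+P,\qquad P=\sum_jp_j\,l_jl_j^\dagger ,$$
has law $\mathcal P_{-\bar\Lambda}$. Conservation of $A^\dagger A$ gives
$$PA+A^\dagger P+P^2=0. \tag{S2}$$

Let $u_j$ be the frame vector carrying $-\bar\lambda_j$ at the end of stage $j$. Later stages leave it unchanged, so $l_j\perp u_k$ for $k>j$. Each exchange in stage $j$ mixes the moving frame vector with one orthogonal to $l_j$. By (S1),
$$|u_j^\dagger l_j|^{-2}=\prod_{i<j}\Big(1+\frac{|t_{ij}|^2}{|\lambda_i+\bar\lambda_j|^2}\Big).$$
The matrix $(u_k^\dagger l_j)$ is triangular, so $\det P=\prod_jp_j|u_j^\dagger l_j|^2>0$. Multiplying (S2) by $P^{-1}$ on both sides gives the Lyapunov equation (1). Thus $P=C^{-1}$, which proves (4), and $A^R=-(A+P)$ has law $\mathcal P_{\bar\Lambda}$. This proves Result 1. Note also that $\mathrm{Tr}\,C^{-1}=\sum_jp_j$.

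For real matrices, Lyapunov's theorem shows that $A=\frac12(\Delta-\mathbf 1)C^{-1}$ parametrizes the stable matrices by pairs of a positive definite $C$ and an antisymmetric $\Delta$. Time reversal is $\Delta\mapsto-\Delta$, and it preserves the spectrum and $A^TA$. Splitting $dA\,C=\frac12d\Delta-A\,dC$ into symmetric and antisymmetric parts shows that the Jacobian is proportional to $(\det C)^{-N}\prod_{i\le j}|\lambda_i+\lambda_j|$. Both the Jacobian and the shifted real Ginibre density are therefore even in $\Delta$, which proves the invariance in the real case.

### Large-$N$ limits and the entropy of Model 1

Assume (G), with $\mathrm{Re}\,\lambda_i\le-2\delta<0$. Cut $T$ into $m\times m$ blocks of nearly equal size, and write $T=T_d+T_o$ with $T_d$ block diagonal. By the standard norm bound for Gaussian matrices, $\|T_d\|\le c/\sqrt m$ and $\|T_o\|\le c$ with probability tending to one.

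Fix $m$ with $c/\sqrt m\le\delta/2$. The $m$-th power of $(w-\Lambda-T_d)^{-1}T_o$ vanishes. Hence $R_w$ is bounded, uniformly in $N$, at distance at least $\delta$ from the eigenvalues. A contour integral gives $\|e^{tA}\|\le ce^{-\delta t}$, so $C$ is bounded. Also $\|C^{-1}\|\le2\|A\|$, because $\|A+C^{-1}\|=\|A\|$.

On this event, continuous functions of $C$ and the resolvents with $\mathrm{Re}\,w>-\delta$ are approximated in norm by polynomials in $A,A^\dagger$, uniformly in $N$. List the eigenvalues in uniformly random order. Wick's formula then shows that the mean normalized traces of such polynomials converge, the limit being the DT-operator of [10]. Their variances tend to zero by the Gaussian Poincaré inequality. So $\rho$ and the traces in (8) exist as limits in probability. The functions (8) are holomorphic when both arguments have real part greater than $-\delta$.

Adjoining a first row $(\lambda,g^\dagger)$ to a triangular $A$ increases $\mathrm{Tr}\,R_wS_z$ by $(1+g^\dagger R_wS_zg)/[(w-\lambda)(z-\bar\lambda)]$. By induction,
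$$1+\sigma^2\langle\mathrm{Tr}\,R_wS_z\rangle=\prod_i\Big(1+\frac{\sigma^2}{(w-\lambda_i)(z-\bar\lambda_i)}\Big).$$
Passing to the limit in the Taylor coefficients at infinity proves (9).

By (4), $N^{-1}\log\det C$ is bounded in $L^2$. Its limit in probability is therefore the limit of its mean, and (5) gives (6). For independent points $z,z'$ uniform in the unit disk,
$$\langle|z+\bar z'|^{2n-2}\rangle=\frac{\mathrm{Cat}_n}n,\qquad\langle(2\,\mathrm{Re}\,z)^{2n}\rangle=\mathrm{Cat}_n,$$
where $\mathrm{Cat}_n$ is the Catalan number. Expanding in $1/\mu$ gives
$$\tfrac12\big\langle|2\mu-z-\bar z'|^{-2}\big\rangle=-\Big\langle\log\Big(1-\frac{\mathrm{Re}\,z}\mu\Big)\Big\rangle=\sum_{n\ge1}\frac{\mathrm{Cat}_n}{2n(2\mu)^{2n}}=\log(1+\zeta^2)-\frac{\zeta^2}2,$$
which proves (7).

We record a consequence of Result 1. Put $\hat A=C^{-1}AC=(A^R)^\dagger$ and $\hat R_w=C^{-1}R_wC$. The pair $(A^R,C)$ has the law of $(\bar A,C^T)$, so $(\hat A,A,C)$ has the law of $(A^T,\hat A^T,C^T)$. Transposing under the trace gives, for continuous $f$,
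$$\tau\big(\hat R_w^\dagger f(C)\hat R_w\big)=\tau\big(R_wf(C)R_w^\dagger\big),\qquad E(w,w')=E(w',w). \tag{S3}$$

### Adding one mode

We prove (10). Take $-\delta<\mathrm{Re}\,w<0$, and put $w'=-\bar w$ and $p=w'-w>0$. With $A$ in triangular form, let
$$\mathbb A=\begin{pmatrix}w&g^\dagger\\0&A\end{pmatrix},$$
where $g$ is an independent Gaussian vector with entries of variance $\sigma^2$. We decompose the inverse of its covariance $\mathbb C$ in two ways.

By the Lyapunov equation, the lower blocks of $\mathbb C$ are $R_{w'}Cg$ and $C$. Block inversion gives
$$\mathbb C^{-1}=(0\oplus C^{-1})+p\,\frac{mm^\dagger}{\|m\|^2},\qquad m=\begin{pmatrix}1\\-\hat R_{w'}g\end{pmatrix},$$
where the coefficient $p$ is fixed by comparing traces.

The left eigenvector of $\mathbb A$ for the simple eigenvalue $w$ is $l^\dagger=(1,g^\dagger R_w)$. Move $w$ to the last position by exchanges, and run the procedure that proved Result 1. Its first stage contributes $p\,ll^\dagger/\|l\|^2$ to $\mathbb C^{-1}$. It leaves a lower $N\times N$ block $A'$ with the same law as $A$, and the remaining stages are the procedure for $A'$. Hence $\mathbb C^{-1}-p\,ll^\dagger/\|l\|^2$ is unitarily equivalent to $0\oplus C'^{-1}$, where $C'$ has the same law as $C$.

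Put $G=(s+0\oplus C^{-1})^{-1}=s^{-1}(1\oplus L)$. The determinant formula for a rank-two perturbation gives
$$\frac{\det(s+C'^{-1})}{\det(s+C^{-1})}=\Big(1+p\frac{m^\dagger Gm}{\|m\|^2}\Big)\Big(1-p\frac{l^\dagger Gl}{\|l\|^2}\Big)+p^2\frac{|l^\dagger Gm|^2}{\|l\|^2\|m\|^2}. \tag{S4}$$
For a bounded matrix $Y$ independent of $g$, we have $g^\dagger Yg-\sigma^2\mathrm{Tr}\,Y\to0$ in probability. Write $H_1=H(w,-w')$ and $H_2=H(w',-w)$, and define $F_1,F_2$ in the same way. Using (S3),
$$\|l\|^2\to H_1,\quad\|m\|^2\to H_2,\quad s\,l^\dagger Gl\to F_1,\quad s\,m^\dagger Gm\to F_2,\quad s\,l^\dagger Gm\to E(w,w').$$
So the ratio (S4) converges in probability to a constant.

Adding a positive rank-one matrix of trace $p$ multiplies either determinant $\det(s+0\oplus\cdot\,)$ by a factor in $[1,1+p/s]$. The logarithm of the ratio is therefore bounded in modulus by $\log(1+p/s)$. Its mean is exactly zero, since $C$ and $C'$ have the same law. The constant must then be $1$, that is,
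$$(sH_2+pF_2)(sH_1-pF_1)+p^2E(w,w')\,\overline{E(-\bar w',-\bar w)}=s^2H_1H_2 .$$

With $p=w'-w$, both sides are holomorphic for $|\mathrm{Re}\,w|,|\mathrm{Re}\,w'|<\delta$. They agree on an open part of the totally real plane $w'=-\bar w$, hence everywhere. Set $w=i\omega$ and $w'=i\omega'$. Then $p=-iu$, $H_2=\bar H_1$ and $F_2=\bar F_1$, and the symmetry of $E$ gives (10).

### Solution of the quadratic identity

Put $\Omega=(\omega+\omega')/2$, $k=t-t'$ and $\theta=(t+t')/2$, so that $\omega t-\omega't'=\Omega k+u\theta$. For $\kappa,\kappa'>0$ consider the functions
$$f=f_0+\iint e^{-i\Omega k-iu\theta}\check f\,dk\,d\theta,\qquad\|f\|=|f_0|+\iint|\check f|\,e^{\kappa|\theta|+\kappa'|k|}dk\,d\theta<\infty,$$
where $f_0$ is a constant. They form a Banach algebra in which complex conjugation is an isometry. For $f_0=0$ we also use
$$\|f\|'=\operatorname*{ess\,sup}_\theta\int|\check f|\,e^{\kappa'|k|}dk,$$
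which satisfies $\|fg\|'\le\|f\|'\|g\|$. Define $\nabla f=(f-f|_{u=0})/(iu)$ at fixed $\Omega$. From $(e^{-iu\theta}-1)/(iu)=-\int_0^\theta e^{-iu\theta'}d\theta'$ we get
$$\|\nabla f\|\le\|f\|/\kappa,\qquad\|\nabla f\|'\le\|f\|. \tag{S5}$$

Write $F=1+\phi$ and $E=1-\chi$. The transform $\check\phi$ equals $a\tau(e^{tA}Le^{t'A^\dagger})$ on $t,t'\ge0$. The transform $\check\chi$ equals $a\tau(e^{tA}Le^{-t'\hat A})$ on $t\ge0\ge t'$. Both vanish elsewhere, and the transforms of $\bar\phi,\bar\chi$ occupy the opposite quadrants. Thus $\phi$ and $\chi$ are recovered from $X=\phi+\bar\phi+\chi+\bar\chi$ by restricting $\check X$ to a quadrant.

Since $H$ and $F$ are real at $u=0$, dividing (10) by $u^2$ gives
$$X=\mathcal T(X):=|\chi|^2-|\phi|^2-s\nabla\big[H(1+\bar\phi)-\bar H(1+\phi)\big]. \tag{S6}$$
Choose any $\kappa,\kappa'$ with $\|H\|<\infty$; small values always qualify. Set
$$s_0=\frac{\kappa}{16\|H\|}. \tag{S7}$$
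We have $\|\phi\|+\|\chi\|\le\|X\|$. By (S5), for real $|s|\le s_0$ the map $\mathcal T$ sends the ball $\|X\|\le\frac14$ into the ball of radius $\frac7{32}$, with Lipschitz constant at most $\frac58$. Iteration from $0$ converges to its unique fixed point in that ball. By the implicit function theorem, the fixed point is real-analytic in $s$ on a neighborhood of $[-s_0,s_0]$.

This fixed point is the true $X$. Indeed, the true $\check X$ is bounded by $cs\,e^{-\delta(|t|+|t'|)}$. For small weights and small $s>0$, both solutions lie in the corresponding ball of radius $\frac14$, so they coincide. Analyticity in $s$, at each $(\omega,\omega')$, extends the equality to $0<s\le s_0$.

We shall need two further bounds:
$$\mathrm{supp}\,\rho\subset[0,1/s_0],\qquad\sup|\chi|\le\kappa/\kappa'\quad(0<s\le s_0). \tag{S8}$$
For the first, note that $\phi(0,0)=a\tau(LR_0^\dagger R_0)=\int\frac{sy}{1+sy}\rho'(dy)$, where the measure $\rho'$ is bounded above and below by positive multiples of $\rho$. This function continues analytically along $[-s_0,0]$. By Pringsheim's theorem it is singular at $s=-1/\max\mathrm{supp}\,\rho$, which gives the claim.

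For the second, (S5) gives $\|\mathcal T(X)\|'\le\frac14\|X\|'+\frac5{32}\kappa$ on the ball. All iterates, and hence their limit, satisfy $\|X\|'\le\kappa$. Since $|k|\ge2|\theta|$ on the support of $\check\chi$, we get $\iint|\check\chi|\le\kappa\int e^{-2\kappa'|\theta|}d\theta=\kappa/\kappa'$.

It remains to prove (11). For $\mathrm{Re}\,v\ge0$, evaluate $H$ and $F$ at $(w,z)=(v/2+i\Omega,\,v/2-i\Omega)$. Let $H_0\geq1$ be the value of $H$ at $v=0$, and define
$$D=\frac{sH+vF}{s+v}=\frac{sH_0+v}{s+v}\,(1+q),\qquad q=\frac{v}{sH_0+v}\Big(\phi+s\frac{H-H_0}v\Big).$$
The first factor has real part at least $1$, and $|q|\le\frac14+\frac1{16}$. So the principal logarithm of $D$ is analytic in $v$, and
$$|\log D|\le c|D-1|\le\frac c{(1+|w|)(1+|z|)}.$$
Hence $\Theta(v)=\int\frac{d\Omega}{2\pi}\log|D|$ is bounded and harmonic for $\mathrm{Re}\,v>0$, and continuous up to the boundary. For real $v\to\infty$ we have $D-1=[a\tau(L)+O(1/v)]/(v^2/4+\Omega^2)$, so $v\Theta(v)\to a\tau(L)$.

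At $v=iu$, (10) shows that the logarithm in (11) equals $2\log|D|-2\log|E|$. It is absolutely integrable, being bounded by $c/[(u^2+s^2)(1+|\omega|)(1+|\omega'|)]$. At fixed $u$, the function $E$ is analytic for $\mathrm{Re}(i\Omega)\ge0$, stays within $\frac14$ of $1$, and is $1+O(|\Omega|^{-2})$. Therefore $\int\log|E|\,d\Omega=0$.

The double integral in (11) thus equals $\frac1\pi\int\Theta(iu)\,du$. By the Poisson formula this is $\lim_{v\to\infty}v\Theta(v)=a\tau(L)$. This proves Result 2.

### Scaling limit in Model 1

We begin with a bound on the transient. Suppose $\nu$ has density at most $1/\pi$ and is supported on a convex subset of the left half-plane of diameter at most $2$. Suppose the distance of this set from $i\omega$ satisfies $r(\omega)\ge c^{-1}(\delta+\min(\omega^2,|\omega|))$, with $\delta\le1$. Then
$$\int_0^\infty t\,\tau(e^{tA}e^{tA^\dagger})\,dt\le c\,\delta^{-a-1/2}. \tag{S9}$$
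To see this, differentiate at $x=0$ the Plancherel identity
$$a\int_0^\infty e^{-2xt}\tau(e^{tA}e^{tA^\dagger})\,dt=\int\frac{d\omega}{2\pi}\big[H(x+i\omega,x-i\omega)-1\big]. \tag{S10}$$
The support lies in half of the annulus about $i\omega$ with radii $r$ and $r+2$. Hence
$$\int\frac{d\nu}{|i\omega-\lambda|^2}\le\log\Big(1+\frac2r\Big),\qquad\int\frac{d\nu}{|i\omega-\lambda|^3}\le\frac2{r(r+2)}.$$
By (9), the left side of (S9) is at most $\int\frac{d\omega}{2\pi}(1+2/r)^a\frac{2}{r(r+2)}$, which gives the bound. The argument also applies to a diagonal block of the Schur form, with its trace and its eigenvalue measure still normalized by $N$.

For Model 1, (9) reads
$$H(w,z)=\Big(1-\frac1{(\mu+w)(\mu+z)}\Big)^{-a}.$$
Expanding in powers of $1/[(\mu+w)(\mu+z)]$ shows that $\check H\ge0$. Let $\epsilon\le1$, and take $\kappa=\epsilon/8$ and $\kappa'=\sqrt\epsilon/2$. Then $(\mu-\kappa/2)^2-\kappa'^2\ge1+\epsilon/2$, so
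$$\|H\|\le2H\big(-\tfrac\kappa2-\kappa',-\tfrac\kappa2+\kappa'\big)\le2(3/\epsilon)^a.$$
Thus (11) holds for $s=\tilde s\,\epsilon^{1+a}$ with any fixed $0<\tilde s\le3^{-a}/256$. By (S8), the measures $\tilde\rho_\epsilon$ have uniformly bounded supports, and $|\chi|\le\sqrt\epsilon/4$.

The Cauchy–Schwarz inequality and (S3) give $|\chi(\omega,\omega')|^2\le\phi(\omega,\omega)\,\phi(\omega',\omega')$. Using $L\le sC$ and (S9) with $\delta=\epsilon$, we obtain for every $u$
$$\int|\chi|\,d\Omega\le\int\phi(\omega,\omega)\,d\omega\le2\pi as\int_0^\infty t\,\tau(e^{tA}e^{tA^\dagger})\,dt\le c\sqrt\epsilon. \tag{S11}$$

On the imaginary axes $|H|=|1+1/V|^a$, where
$$V=d-u^2/4+i\mu u,\qquad d=\epsilon+\Omega^2 .$$
Considering the cases $u^2\le2d$ and $u^2>2d$ shows that $|V|\ge\frac12\min(d,1)$. Replacing $E$ by $1$ in (11) costs at most
$$c\iint|\chi|\,\frac{s^2|H|^2}{u^2+s^2|H|^2}\,d\Omega\,du.$$
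Fix $\Omega_1>0$. Since $s|H|\le\epsilon$, the region $|\Omega|\le\Omega_1$ contributes at most $c\,\Omega_1\epsilon^{3/2}$. Outside it $|H|\le c(\Omega_1)$, and (S11) bounds the contribution by $c(\Omega_1)s\sqrt\epsilon=O(\epsilon^{3/2+a})$. As $\Omega_1$ is arbitrary, the cost is $o(\epsilon^{3/2})$.

By (S10), $as\,\tau(C)=\iint\frac{d\Omega\,du}{4\pi^2}\log\frac{u^2+s^2H_0^2}{u^2+s^2}$. Subtracting $a$ times (11) gives
$$a\int\frac{s^2y^2}{1+sy}\,\rho_\mu(dy)=\iint\frac{d\Omega\,du}{4\pi^2}\log\frac{u^2+s^2H_0^2}{u^2+s^2|H|^2}+o(\epsilon^{3/2}). \tag{S12}$$
The logarithm is bounded in modulus by $s^2$ times
$$\frac{\big|H_0^2-|H|^2\big|}{u^2}\le\begin{cases}c\,d^{-2a}/(d^2+u^2),&|\Omega|\le1,\\[2pt] c\,|\Omega|^{-1}/(\Omega^2+u^2),&|\Omega|>1.\end{cases}$$
For the first line, use $|H|^2\le cd^{-2a}$ when $|u|>d$. When $|u|\le d$, use $|V|^2=d^2+O(u^2)$ and $|V+1|^2=(d+1)^2+O(u^2)$. For the second line, write $|1+1/V|^2=1+(2\,\mathrm{Re}\,V+1)/|V|^2$. The numerator on the left is then $O(u^2\Omega^{-4})$ for $|u|\le|\Omega|$, and $O(|\Omega|^{-1})$ otherwise.

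The region $|\Omega|>1$ contributes $O(s^2)=o(\epsilon^{3/2})$ to (S12). In the rest put $\Omega=\sqrt\epsilon\,x$ and $u=\epsilon v$. Dominated convergence gives
$$\int\frac{\tilde s^2y^2}{1+\tilde sy}\,\tilde\rho_\epsilon(dy)\to J(\tilde s)=\frac1a\iint\frac{dx\,dv}{4\pi^2}\log\frac{v^2+\tilde s^2(1+x^2)^{-2a}}{v^2+\tilde s^2[(1+x^2)^2+v^2]^{-a}}.$$

The measures $y^2\tilde\rho_\epsilon$ therefore have bounded masses, bounded supports and convergent Stieltjes transforms on an interval. So they converge weakly and in all moments. The function $J$ is real-analytic on $(0,\infty)$, so it represents the limit for all $\tilde s>0$. By dominated convergence $J(\tilde s)=o(\tilde s^2)$ at infinity, so the limit has no atom at $0$. Write it as $y^2\rho_*$.

Take $\max(1,\gamma)<n<2$ and integrate against $\tilde s^{-n-1}d\tilde s$. All integrands are nonnegative, and
$$\int_0^\infty\frac{\tilde s^{1-n}\,d\tilde s}{1+\tilde s}=-\frac\pi{\sin\pi n},\qquad\int_0^\infty\frac{\log(1+\tilde s^2)}{\tilde s^{n+1}}\,d\tilde s=\frac{\pi}{n\sin(\pi n/2)}.$$
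After rescaling $v$ by $1+x^2$ we find
$$\int y^n\rho_*(dy)=-\frac{\cos(\pi n/2)}{2\pi^2an}\int(1+x^2)^{1-b}dx\int\frac{1-(1+v^2)^{-an/2}}{|v|^n}\,dv.$$
These two beta integrals equal, respectively,
$$\frac{\sqrt\pi\,\Gamma(b-\frac32)}{\Gamma(b-1)}\qquad\text{and}\qquad-\frac{\Gamma(\frac{1-n}2)\,\Gamma(\frac{b-1}2)}{\Gamma(\frac{an}2)}.$$
The reflection and duplication formulas give (12) in this range of $n$.

By Landau's theorem, the Mellin transform of a positive measure converges up to its first real singularity. So (12) holds for all $n>\gamma$, and Stirling's formula gives the end of the support.

The only singularity of (12) with $\mathrm{Re}\,n\ge\gamma$ is a simple pole at $n=\gamma$, with residue $\gamma K$. The Wiener–Ikehara theorem, applied to the nondecreasing function $r\mapsto\rho_*((e^{-r},\infty))$, gives
$$\rho_*\big((x,\infty)\big)\sim Kx^{-\gamma}\qquad(x\downarrow0). \tag{S13}$$

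### Tail at the threshold

Write $A=Z-\mu$, so that $C_\mu=\int_0^\infty e^{-2\mu t}e^{tZ}e^{tZ^\dagger}dt$. This matrix decreases with $\mu$. Hence $\rho_\mu((y,\infty))$ increases to a limit $\mathcal N(y)$ as $\mu\downarrow1$.

For the lower bound, fix $x>0$ and choose $\mu$ so that $\epsilon^{1+a}y=x$. Then $y^\gamma\mathcal N(y)\ge x^\gamma\tilde\rho_\epsilon((x,\infty))$. Letting $y\to\infty$ and then $x\downarrow0$, (S13) gives $\liminf y^\gamma\mathcal N(y)\ge K$.

For the upper bound, write $y=h^{-1-a}$, so that $y^{-\gamma}=h^{3/2}$. Fix a large $Q$ and set
$$t_0=Q^2/h,\qquad\delta=h/Q,\qquad\mu^2-1=\epsilon=h/Q^3.$$
For every $\mu'>1$,
$$C_{\mu'}\le e^{1/Q}C_\mu+C_>,\qquad C_>=\int_{t_0}^\infty e^{-2\mu't}e^{tZ}e^{tZ^\dagger}dt.$$

Order the Schur form so that the eigenvalues of $Z$ with real part above $1-2\delta$ come first. Their limiting fraction is at most $c\,\delta^{3/2}$. Let $Z_f$ be the remaining diagonal block. By triangularity, the compression of $e^{tZ}e^{tZ^\dagger}$ to this block is $e^{tZ_f}e^{tZ_f^\dagger}$.

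The matrix $Z_f-1+\delta$ satisfies the hypothesis of (S9), since $r(\omega)\ge\max(\delta,\sqrt{1+\omega^2}-1-\delta)$. So the compression of $C_>$ has limiting normalized trace at most $c\,t_0^{-1}e^{-2\delta t_0}\delta^{-a-1/2}$, uniformly in $\mu'$. By Markov's inequality and interlacing, the fraction of eigenvalues of $C_>$ above $y/Q$ is asymptotically at most
$$c\,h^{3/2}\big(Q^{-3/2}+Q^{a-1/2}e^{-2Q}\big)\le c\,h^{3/2}Q^{-3/2}.$$

Put $x=\epsilon^{1+a}y=Q^{-3(1+a)}$ and $c_Q=e^{-1/Q}(1-1/Q)$. Weyl's inequality, followed by $N\to\infty$ and $\mu'\downarrow1$, gives
$$y^\gamma\mathcal N(y)\le x^\gamma\tilde\rho_\epsilon\big([c_Qx,\infty)\big)+c\,Q^{-3/2}.$$
Let $y\to\infty$ and then $Q\to\infty$. By (S13), $\limsup y^\gamma\mathcal N(y)\le K$. This proves (13) and completes the proof of Result 3.

## References

[1] Y. V. Fyodorov, E. Gudowska-Nowak, M. A. Nowak and W. Tarnowski, "Non-orthogonal eigenvectors, fluctuation-dissipation relations and entropy production," Phys. Rev. Lett. **134**, 087102 (2025); arXiv:2310.09018.

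[2] J. T. Chalker and B. Mehlig, "Eigenvector statistics in non-Hermitian random matrix ensembles," Phys. Rev. Lett. **81**, 3367 (1998).

[3] C. Godrèche and J.-M. Luck, "Characterising the nonequilibrium stationary states of Ornstein–Uhlenbeck processes," J. Phys. A **52**, 035002 (2019).

[4] R. Nagayama, A. Kolchinsky and S. Ito, "Oscillatory-nonnormal decomposition of dissipation in Ornstein–Uhlenbeck processes," arXiv:2606.07263.

[5] Y. Hu and H. Sompolinsky, "The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics," PLoS Comput. Biol. **18**, e1010327 (2022).

[6] J. A. Zavatone-Veth, "Stationary covariance spectra of discrete-time non-normal random recurrent dynamics," arXiv:2606.31944.

[7] P. Feng, "Covariance spectra of random linear systems near instability," arXiv:2610.34920.

[8] S.-S. Byun and P. J. Forrester, *Progress on the Study of the Ginibre Ensembles* (Springer, 2025).

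[9] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," IEEE Trans. Autom. Control **16**, 621 (1971).

[10] K. Dykema and U. Haagerup, "DT-operators and decomposability of Voiculescu's circular operator," Amer. J. Math. **126**, 121 (2004).

[11] P. Bourgade and G. Dubach, "The distribution of overlaps between eigenvectors of Ginibre matrices," Probab. Theory Relat. Fields **177**, 397 (2020).

[12] B. Eynard and N. Orantin, "Mixed correlation functions in the 2-matrix model, and the Bethe ansatz," J. High Energy Phys. 08 (2005) 028.

[13] A. Krajenbrink and P. Le Doussal, "Inverse scattering solution of the weak noise theory of the Kardar–Parisi–Zhang equation with flat and Brownian initial conditions," Phys. Rev. E **105**, 054142 (2022).
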